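\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Pre-Coding Is Not Optimal for the Two-Receiver Broadcast Channel with Non-causal Channel State and Message Side Information}
\author{Claude}
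\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asadi, Ong, and Johnson conjectured that a capacity-achieving broadcast scheme remains capacity-achieving under receiver message side information (RMSI) once the known messages are pre-coded into the common message. We disprove this for channels whose state is known non-causally at only the transmitter. We study a family of binary-input channels, and a family of scalar Gaussian channels with one Gaussian interferer and one increasingly weak receiver. Far enough along either family, the single-letter Steinberg--Shamai scheme achieves the capacity region without RMSI exactly. With RMSI, we determine the capacity region up to a factor that tends to one. We then show that, for every fixed $k$, the pre-coded scheme on blocks of $k$ letters is strictly suboptimal far enough along either family, whatever its auxiliary random variables. On the binary family it asymptotically attains half of a weighted sum capacity, which is the largest possible loss. On the Gaussian family, at low power and strong interference, Gaussian auxiliaries lose a factor arbitrarily close to two, even with power control and any number of letters. Our codes for this family are obtained from dirty-paper codes by optimal transport.
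\end{abstract}

\section{Introduction}
A receiver of a broadcast channel may already hold part of the message intended for the other receiver, as in the downlink of a two-way relay. This is called \textit{receiver message side information} (RMSI). The transmitter may in turn know the channel state in advance, as when the state is interference from another scheduled transmission. This is called non-causal \textit{channel state information at the transmitter} (CSIT).

Does RMSI ever call for a new coding technique? Asadi, Ong, and Johnson~\cite{AOJ16,AOJ15} proposed a pre-coding that merges the known messages into the common message and then runs a scheme designed for the channel without RMSI. They conjectured that whenever the original scheme achieves the capacity region without RMSI, the pre-coded scheme achieves it with RMSI~\cite[Conjecture 1]{AOJ16}. Every capacity theorem for the two-receiver broadcast channel would then extend to all RMSI configurations. We show that the conjecture is false, and that it fails on the scalar Gaussian channel with additive Gaussian interference.

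\subsection{Existing Results}
\subsubsection{Without State}
Pre-coded Marton coding is optimal for deterministic and more capable channels~\cite{AOJ15}. The capacity region with RMSI is also known for semideterministic~\cite{BW} and scalar Gaussian channels~\cite{Wu}. Huang, Liu, and Liu~\cite{HLL} recently showed that Marton's inner bound is not always tight without RMSI. This does not decide the conjecture, whose hypothesis is that the scheme \emph{is} tight without RMSI.

\subsubsection{With Non-causal CSIT}
Steinberg and Shamai~\cite{SS} combined superposition, Marton, and Gelfand--Pinsker coding; see also~\cite{NEC}. Pre-coding their scheme gives the unified inner bound of~\cite[Theorem 2]{AOJ16}. Under complementary RMSI, where each receiver knows the other's message, the capacity region is known if one receiver knows the state~\cite{OS}. Sima and Chen~\cite{SC} solved a degraded case.

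\subsubsection{With Gaussian Interference}
Known interference costs a single receiver nothing~\cite{Costa}. For two receivers with a common message, bounds within a constant gap are given in~\cite{KELW,RS,GR}. Xin et al.~\cite{Xin} gave inner and outer bounds under complementary RMSI. Without state, single-letter Gaussian auxiliaries are optimal even for the two-receiver vector channel with a common message~\cite{GN}. For the interference channel, a counterexample to the optimality of Gaussian Han--Kobayashi coding was recently announced~\cite{HK}. We know of no earlier result showing that the unified inner bound is loose on a scalar Gaussian channel.

\subsection{Contributions}
We define a binary family and a Gaussian family of channels in Section~\ref{sec:model}. In both, receiver~2 observes the state almost perfectly and the input only faintly. The argument has three steps.

\underline{\textit{Step} 1:} We show that, far enough along either family, the single-letter Steinberg--Shamai scheme achieves the whole capacity region without RMSI, including the common message (Theorem~\ref{thm:without}).

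\underline{\textit{Step} 2:} We find the five-message capacity region with RMSI up to a factor that tends to one along each family (Theorem~\ref{thm:with}). Asymptotically, nothing is lost by not giving the state to the receivers.

\underline{\textit{Step} 3:} We bound the unified inner bound on any fixed number of letters, over all auxiliaries, strictly below this region (Theorems~\ref{thm:bin} and~\ref{thm:gauss}). This refutes the conjecture (Corollary~\ref{cor}). The loss approaches a factor of two on the binary family. For Gaussian auxiliaries it does so on the Gaussian family as well, at low power and strong interference.

The reason for the failure is as follows. The single-letter scheme either bins against the state over the whole codeword or does not bin at all. Binning over the whole codeword destroys the small rate of receiver~2, because its knowledge of the state is slightly imperfect. Without binning, receiver~1 gets only the benefit of causal CSIT. Binning over blocks of intermediate length serves both receivers.

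We also prove a result that needs no large asymmetry between the receivers. Whenever the noise variances differ, there are interference gains and a power for which single-letter Gaussian auxiliaries without power control are suboptimal (Theorem~\ref{thm:any}).

Several ingredients come from earlier work. The binary family is built on the memory with defects~\cite{KT}. Replacing an encoder by an optimal transport map was used for Witsenhausen's problem by Wu and Verd\'u~\cite{WV}. Talagrand's inequality was used in a multiuser converse by Polyanskiy and Wu~\cite{PW}. The loss from cancelling interference over finite blocks was studied in~\cite{ESZ}. Hermite perturbations were applied to Gaussian networks by Abbe and Zheng~\cite{AZ}.

\section{System Model}\label{sec:model}
We use the message setup of~\cite{AOJ16}. The channel $p(y_1,y_2\mid x,s)$ is memoryless. The state is i.i.d.\ and is known non-causally at only the transmitter. There are five independent uniform messages $M_0,\ldots,M_4$ with rates $R_0,\ldots,R_4$. Receiver~1 knows $M_4$ and wants $(M_0,M_1,M_3)$. Receiver~2 knows $M_3$ and wants $(M_0,M_2,M_4)$.

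The capacity region $\cC$ is the closure of the set of rate tuples achievable with vanishing average error probability. For a region $\mathcal A$, we write $\mathcal A|_0$ for its part with $R_3=R_4=0$. Thus $\cC|_0$ is the capacity region without RMSI.

Logarithms are natural, $\sC(x)=\frac12\log(1+x)$, and $\TV$ is total variation distance. Bold letters denote blocks of $k$ channel uses, and $\bG$ denotes a standard Gaussian vector independent of the variables introduced before it.

\subsection{The Pre-coded Inner Bound}
Write $J_i(U\mid V)=I(U;\bY_i\mid V)-I(U;\bS\mid V)$, and $J_i(U)$ when $V$ is constant. Write $\Gamma=I(U_1;U_2\mid U_0,\bS)$.

\begin{definition}
The region $\cR^{(k)}$ is the closure of the set of non-negative tuples satisfying
\begin{align}
k(R_0+R_1+R_3)&\le J_1(U_0,U_1),\label{i1}\\
k(R_0+R_2+R_4)&\le J_2(U_0,U_2),\label{i2}\\
k(R_0+R_1+R_2+R_3)&\le J_1(U_0,U_1)+J_2(U_2\mid U_0)-\Gamma,\label{i3}\\
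k(R_0+R_1+R_2+R_4)&\le J_1(U_1\mid U_0)+J_2(U_0,U_2)-\Gamma,\label{i4}\\
k(2R_0+R_1+R_2+R_3+R_4)&\le J_1(U_0,U_1)+J_2(U_0,U_2)-\Gamma,\label{i5}
\end{align}
for some law of $(U_0,U_1,U_2)$ given $\bS$ and some function $\bX$ of $(U_0,U_1,U_2,\bS)$. The auxiliary alphabets are arbitrary, provided the information terms are finite. Under a power constraint $P$, we also require $\E|\bX|^2\le kP$.
\end{definition}

By the chain rule, $\cR^{(1)}$ is the non-causal inner bound of~\cite[Theorem 2]{AOJ16}, and $\cR^{(1)}|_0$ is the Steinberg--Shamai bound. Applying that theorem to blocks gives $\cR^{(k)}\subseteq\cC$; for Gaussian channels one uses the usual discretization~\cite{EK}. As in~\cite{AOJ16}, we identify a scheme with its rate region. For this scheme, the conjecture reads
\begin{equation}\label{conj}
\cR^{(1)}|_0=\cC|_0\quad\Longrightarrow\quad\cR^{(1)}=\cC.
\end{equation}

Our constructions take $U_2$ constant. Call a non-negative triple $(r_1,r_2,c)$ \emph{attainable} on $k$ letters if some such choice has $J_1(U_0)\ge kr_1$, $J_2(U_0)\ge kr_2$, and $J_1(U_1\mid U_0)\ge kc$. In that case $\cR^{(k)}$ contains every tuple with
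\begin{equation}\label{simple}
R_1\le c,\qquad R_0+R_2+R_4\le r_2,\qquad R_0+R_1+R_2+R_3\le r_1+c.
\end{equation}
A time-sharing variable can be included in $U_0$, so convex combinations of triples attainable on $k$ letters are attainable on $k$ letters.

\subsection{Two Families of Channels}
\subsubsection{The Binary Family}
Let $0<p\le1/2$, and put $\delta=p^2$, $\epsilon=p^3$, and $C=p\log2$. The state equals $*$ with probability $p$ and is otherwise a uniform bit. The input is binary. Receiver~1 observes $Y_1=X$ if $S=*$, and $Y_1=S$ otherwise. An independent random choice gives receiver~2 the output
\[
Y_2=\begin{cases}(S,Y_1)&\text{with probability }\epsilon,\\ \text{an erasure}&\text{with probability }\delta,\\ S&\text{with probability }1-\epsilon-\delta.\end{cases}
\]
We set $L=1/\epsilon$. Limits along this family are taken as $p\to0$. Let $\cO$ be the set of non-negative tuples with
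\begin{equation}\label{Obin}
R_1+L(R_0+R_2+R_4)\le C,\qquad R_0+R_1+R_2+R_3\le C.
\end{equation}

\subsubsection{The Gaussian Family}
Let
\begin{equation}\label{gauss}
Y_1=X+aS+Z_1,\qquad Y_2=X+bS+Z_2.
\end{equation}
Here $S,Z_1,Z_2$ are independent centered Gaussians with variances $1,1,N$, where $N\ge1$, and the expected average input power is at most $P$. We fix any $P>0$ and $a\ne0$, and set $L=N$. Limits along this family are taken as
\begin{equation}\label{regime}
N\to\infty,\qquad b^2/N\to\infty,\qquad b/N\to0,
\end{equation}
for example with $b=N^{3/4}$. Let $\cO$ be the set of non-negative tuples that satisfy, for some $B\in[0,P]$,
\begin{equation}\label{Ogauss}
R_1\le\sC(B),\qquad R_0+R_2+R_4\le\sC\Big(\frac{P-B}{B+N}\Big),\qquad R_0+R_1+R_2+R_3\le\sC(P).
\end{equation}

The following outer bound is standard, and its Gaussian case is due to Wu~\cite{Wu}. A proof is included in Appendix~A.

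\begin{proposition}\label{prop}
In both families $\cC\subseteq\cO$. This remains true if both receivers know the state.
\end{proposition}

\section{Broadcast Channel without RMSI}
We begin by verifying the hypothesis of~\eqref{conj}.

\begin{theorem}\label{thm:without}
The equality $\cR^{(1)}|_0=\cC|_0=\cO|_0$ holds for every channel in the binary family. It holds for the channel~\eqref{gauss}, with Gaussian auxiliaries, whenever
\begin{equation}\label{cond}
(P+N)\big(1+2a\theta-(1+P)\theta^2\big)\ge1+P+a^2,\qquad\text{where }\theta=\frac b{P+N}.
\end{equation}
Condition~\eqref{cond} holds for all large $N$ along~\eqref{regime}.
\end{theorem}

\begin{IEEEproof}
By Proposition~\ref{prop}, only achievability is needed. If $R_3=R_4=0$ and $r_1\ge r_2$, the third inequality in~\eqref{simple} follows from the first two.

(\textit{Binary family}) Let $U_0$ be constant. Let $U_1=X$ equal $S$ when $S\ne*$, and a uniform bit otherwise. Then $U_1=Y_1$ and $J_1(U_1)=H(Y_1\mid S)=C$, so $(0,0,C)$ is attainable.

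Next let $U_0=X$ be uniform and independent of $S$. Then $J_2(U_0)=\epsilon C$. Receiver~1 sees a binary symmetric channel with crossover probability $(1-p)/2$, so $J_1(U_0)\ge p^2/2\ge\epsilon C$ by Pinsker's inequality. Thus $(\epsilon C,\epsilon C,0)$ is attainable. Convex combinations of the two triples give $\cO|_0$.

(\textit{Gaussian family}) Let $X=X_0+X_1$, where $X_0\sim\cN(0,P-B)$, $X_1\sim\cN(0,B)$, and $S$ are independent. Put
\[
U_0=X_0+(P-B)\theta S,\qquad U_1=X_1+\frac B{1+B}(X_0+aS).
\]
These are Costa's choices~\cite{Costa} for receivers~2 and~1 respectively. Hence $J_2(U_0)=\sC(\frac{P-B}{B+N})$ and $J_1(U_1\mid U_0)=\sC(B)$. For $B<P$ we have $e^{-2J_i(U_0)}=\Var(U_0\mid Y_i)/(P-B)$, which gives
\[
1-e^{-2J_1(U_0)}=(P-B)\frac{1+2a\theta-(1+P)\theta^2}{1+P+a^2},\qquad 1-e^{-2J_2(U_0)}=\frac{P-B}{P+N}.
\]
So~\eqref{cond} implies $J_1(U_0)\ge J_2(U_0)$. For $B=P$ both are zero. This gives $\cO|_0$. Finally, $\theta\to0$ along~\eqref{regime}, so the left side of~\eqref{cond} tends to infinity.
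\end{IEEEproof}

\section{Broadcast Channel with RMSI}
With RMSI, the outer bound is asymptotically achievable.

\begin{theorem}\label{thm:with}
For every $\xi\in(0,1)$, all channels far enough along either family satisfy
\[
(1-\xi)\,\cO\subseteq\cC\subseteq\cO .
\]
\end{theorem}

The converse is Proposition~\ref{prop}. We prove achievability for each family in turn.

\subsection{The Binary Family}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:with}, binary family]
Take $k=\lceil p^{-3/2}\rceil$, so that $kp\to\infty$ and $k(\epsilon+\delta)\to0$. Fix $t\in(0,1/2)$. Let $W$ be independent of $\bS$ and uniform on $m=\lceil2^{(1-2t)kp}\rceil$ values.

(\textit{Encoding}) Label the words of $\{0,1\}^k$ independently and uniformly with values of $W$. If $\bS$ has $f$ entries equal to $*$, the encoder can produce any of $2^f$ words $\bY_1$. It picks one labeled $W$ if possible, by a deterministic rule. It fails with probability at most $\exp(-2^f/m)$, and $f\ge(1-t)kp$ with probability tending to one. So some fixed labeling has vanishing failure probability. By Fano's inequality,
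\[
I(W;\bY_1)\ge(1-2t-o(1))kC.
\]

(\textit{Receiver 2}) Fix a position $j$. With probability $\epsilon'=\epsilon(1-\epsilon-\delta)^{k-1}=(1-o(1))\epsilon$, receiver~2 observes exactly $(\bS,Y_{1,j})$. These $k$ events are disjoint, and $\bY_1$ is a function of $(W,\bS)$. Hence
\[
I(W;\bY_2)\ge\epsilon'\sum_{j=1}^kH(Y_{1,j}\mid\bS)\ge\epsilon'H(\bY_1\mid\bS)=\epsilon'I(W;\bY_1,\bS)\ge\epsilon'I(W;\bY_1).
\]

Take $U_0=W$ and $t<\xi/2$. Since $I(W;\bS)=0$, the triple $(1-\xi)(C,\epsilon C,0)$ is attainable for small $p$. Given $R\in\cO$, mix it with $(0,0,C)$, giving the latter weight $R_1/C$. By~\eqref{Obin}, the tuple $(1-\xi)R$ satisfies~\eqref{simple} for the mixed triple.
\end{IEEEproof}

\subsection{The Gaussian Family}
Receiver~2 now has no separate observation of the state. It sees a slightly displaced and blurred copy of $\bS$. We first turn a dirty-paper code for receiver~1 into one whose input is a gradient field of the state. We then bias the choice of $W$ slightly towards larger potential. The input pushes the observation of receiver~2 further up this potential, and this gives receiver~2 its full rate.

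Fix $B\in(0,P)$. Throughout, $\bX=\bX_0+\bX_1$, where $\bX_1\sim\cN(0,BI_k)$ is independent of $(W,\bS,\bX_0)$.

\begin{lemma}\label{lem:grad}
For every $\zeta>0$, there are an integer $k$, a distribution $q$ on a finite set, and smooth compactly supported functions $\phi_w:\mathbb R^k\to\mathbb R$ with the following property. If $W\sim q$ is independent of $\bS$ and $\bX_0=\nabla\phi_W(\bS)$, then
\begin{equation}\label{grad}
\E|\bX_0|^2<k(P-B),\qquad I_0:=I(W;\bY_1)>k\,\sC\Big(\frac{P-B}{1+B}\Big)-k\zeta.
\end{equation}
These objects do not depend on $(b,N)$.
\end{lemma}

\begin{IEEEproof}
Costa's theorem for noise variance $1+B$, with Fano's inequality, gives a code with uniform message $W$ that satisfies~\eqref{grad}. Let $\mu_w$ be the law of $a\bS+\bX_0$ given $W=w$.

The vector $a\bS$ has a positive density, and $\mu_w$ has finite second moment. Brenier's theorem~\cite{Brenier} therefore gives a convex function $\psi_w$ on $\mathbb R^k$ such that $\nabla\psi_w(a\bS)$ has law $\mu_w$ and has the least mean-square distance to $a\bS$ among all couplings. Put
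\[
\phi_w(s)=\psi_w(as)/a-a|s|^2/2,\qquad\text{so that}\qquad as+\nabla\phi_w(s)=\nabla\psi_w(as).
\]
Replacing $\bX_0$ by $\nabla\phi_W(\bS)$ preserves the law of $(W,\bY_1)$ and does not increase the power.

Each $\phi_w$ is locally Lipschitz, and $\E|\nabla\phi_w(\bS)|^2<\infty$. Truncate its values, multiply by a slowly varying cutoff, and mollify. This gives smooth compactly supported functions whose gradients at $\bS$ converge to $\nabla\phi_w(\bS)$ in mean square. The power converges, and mutual information is lower semicontinuous. So the strict inequalities~\eqref{grad} hold for a close enough approximation.
\end{IEEEproof}

Fix these objects, and put
\[
\bar\phi_w=\phi_w-\sum_vq(v)\phi_v,\qquad\Lambda=\sum_wq(w)\,\E|\nabla\bar\phi_w(\bS)|^2.
\]
When $W$ is independent of $\bS$, we have $\Lambda=\E|\bX_0-\E[\bX_0\mid\bS]|^2$. The Gaussian maximum-entropy bound gives
\begin{equation}\label{lambda}
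I_0\le I(W;\bY_1\mid\bS)\le k\,\sC\Big(\frac{\Lambda}{k(1+B)}\Big).
\end{equation}

Now let $\eta=b/N$. Keep $\bX_0=\nabla\phi_W(\bS)$, but draw $W$ given $\bS=s$ from
\begin{equation}\label{tilt}
\pi(w\mid s)=q(w)\big(1+\eta\bar\phi_w(s)\big).
\end{equation}
This is a positive distribution for large $N$, because $\eta\to0$ and each $\bar\phi_w$ is bounded.

\begin{lemma}\label{lem:tilt}
Under~\eqref{tilt} and along~\eqref{regime}, we have $\E|\bX|^2\le kP$ for large $N$, and
\[
\liminf J_1(W)\ge I_0,\qquad\liminf 2NJ_2(W)\ge\Lambda.
\]
\end{lemma}

\begin{IEEEproof}
The density of $(W,\bS)$ relative to the independent law is $1+O(\eta)$, uniformly. This gives the power bound and $I(W;\bS)\to0$. Lower semicontinuity then gives the claim about $J_1$.

For receiver~2, write
\[
\bY_2/b=\bS+\sigma\bG+\bX_0/b,\qquad\sigma^2=(N+B)/b^2,
\]
where $\bG$ is independent of $(W,\bS)$. By~\eqref{regime}, $\sigma\to0$ and $|b|\to\infty$. Let $\ell_w=\log\pi(w\mid\cdot)$. Conditional entropy is at most cross-entropy, so
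\[
J_2(W)=H(W\mid\bS)-H(W\mid\bY_2)\ge\E\big[\ell_W(\bY_2/b)-\ell_W(\bS)\big].
\]
We split the right side into the effect of the noise and the effect of the input.

For the noise, use $x\log(x/y)-x+y=(x-y)^2/(2z)$ for some $z$ between $x$ and $y$. This gives
\begin{align*}
\E\big[\ell_W(\bS+\sigma\bG)-\ell_W(\bS)\big]
&=-\E\,D\big(\pi(\cdot\mid\bS)\,\big\|\,\pi(\cdot\mid\bS+\sigma\bG)\big)\\
&=-\frac{\eta^2}2(1+O(\eta))\sum_wq(w)\,\E\big(\bar\phi_w(\bS+\sigma\bG)-\bar\phi_w(\bS)\big)^2\\
&=-\frac{\eta^2\sigma^2}2(\Lambda+o(1))=-\frac{\Lambda+o(1)}{2N}.
\end{align*}
The last line uses dominated convergence and $\eta^2\sigma^2=(N+B)/N^2$.

For the input, use $\nabla\ell_w=\eta\nabla\bar\phi_w/(1+\eta\bar\phi_w)$ and $\eta/b=1/N$. Bounded convergence gives
\begin{align*}
\E\big[\ell_W(\bY_2/b)-\ell_W(\bS+\sigma\bG)\big]
&=\frac1b\int_0^1\E\big[\bX_0\cdot\nabla\ell_W(\bS+\sigma\bG+t\bX_0/b)\big]\,dt\\
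&=\frac1N\Big(\sum_wq(w)\,\E\big[\nabla\phi_w(\bS)\cdot\nabla\bar\phi_w(\bS)\big]+o(1)\Big)=\frac{\Lambda+o(1)}N,
\end{align*}
since $\sum_wq(w)\nabla\bar\phi_w=0$. The two effects add up to $(\Lambda+o(1))/(2N)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:with}, Gaussian family]
Take $U_0=W$ as in~\eqref{tilt}, and $U_1=\bX_1+\alpha(\bX_0+a\bS)$ with $\alpha=B/(1+B)$. Then
\[
J_1(U_1\mid W)=h(\bX_1)-h(U_1\mid\bY_1,W)\ge h(\bX_1)-h\big(\bX_1-\alpha(\bX_1+\bZ_1)\big)=k\,\sC(B).
\]
By~\eqref{grad} and~\eqref{lambda}, $\Lambda/k\ge(1+P)e^{-2\zeta}-(1+B)$. Also $\sC(\frac{P-B}{1+B})+\sC(B)=\sC(P)$. Put $t=\xi/2$ and choose $\zeta$ small. For all large $N$, Lemma~\ref{lem:tilt} gives an attainable triple with
\begin{equation}\label{triple}
c=\sC(B),\qquad r_1+c\ge(1-t)\sC(P),\qquad r_2\ge(1-t)\frac{P-B}{2N}.
\end{equation}

Let $\mathcal B$ be the finite set of multiples of $tP/3$ in $(0,P)$. Take $N$ so large that~\eqref{triple} holds for every element of $\mathcal B$. Suppose $R$ satisfies~\eqref{Ogauss} with some $B\in[0,P]$. The interval $[(1-t)B,(1-t)B+tP]$ contains some $B'\in\mathcal B$. Then $\sC(B')\ge(1-t)\sC(B)$ and $P-B'\ge(1-t)(P-B)$. Since $\sC(\frac{P-B}{B+N})\le\frac{P-B}{2N}$, the tuple $(1-t)^2R$ satisfies~\eqref{simple} for the triple of $B'$. Finally, $(1-t)^2\ge1-\xi$.
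\end{IEEEproof}

\section{Suboptimality of the Pre-coding}
We compare regions under complementary RMSI through the weighted sum rate
\[
F(\mathcal A)=\sup\{R_3+LR_4:(0,0,0,R_3,R_4)\in\mathcal A\}.
\]
By Theorem~\ref{thm:with},
\begin{equation}\label{Fcap}
F(\cC)/C\to2\quad\text{(binary family)},\qquad F(\cC)\to\sC(P)+P/2\quad\text{(Gaussian family)}.
\end{equation}

\subsection{With Arbitrary Auxiliaries}
\begin{theorem}\label{thm:bin}
In the binary family, for every $k\ge1$,
\[
C\le F(\cR^{(k)})\le(1+p^3)C+2^{k+3}kp^2.
\]
Hence, for each fixed $k$, $F(\cR^{(k)})/F(\cC)\to1/2$ as $p\to0$.
\end{theorem}

For the Gaussian family, define
\[
T_k(P)=\frac1k\sup I(W;\bX+a\bS+\bZ_1).
\]
The supremum is over finite-valued $W$ independent of $\bS$, and over laws of $\bX$ given $(W,\bS)$ with $\E|\bX|^2\le kP$. This is the rate of Shannon strategies on blocks of length $k$. In particular, $T_1(P)$ is the rate of receiver~1 under the \emph{causal} scheme.

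\begin{theorem}\label{thm:gauss}
Fix $P>0$, $a\ne0$, and $k\ge1$. Along~\eqref{regime},
\[
\limsup F(\cR^{(k)})\le T_k(P)+\frac P2<\sC(P)+\frac P2=\lim F(\cC).
\]
\end{theorem}

Both upper bounds are proved in Appendix~B, and the inequality $T_k(P)<\sC(P)$ in Appendix~C. Together with Theorem~\ref{thm:without}, they give our main conclusion.

\begin{corollary}\label{cor}
The implication~\eqref{conj}, and hence Conjecture~1 of~\cite{AOJ16}, is false. For every $k\ge1$, all channels far enough along either family satisfy $\cR^{(1)}|_0=\cC|_0$ and $\cR^{(k)}\subsetneq\cC$.
\end{corollary}

\begin{remark}
The factor two cannot be exceeded on any channel, for any weight $L$. Let $C_1,C_2$ be the single-user Gelfand--Pinsker capacities. The pairs $(R_3,R_4)=(C_1,0)$ and $(0,C_2)$ lie in $\cR^{(1)}$. Hence $F(\cC)\le C_1+LC_2\le2F(\cR^{(1)})$.
\end{remark}

\begin{remark}
The channel in Corollary~\ref{cor} depends on $k$. We do not claim that one channel defeats all $k$ at once. The codes of Theorem~\ref{thm:with} are themselves instances of the inner bound on longer blocks.
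\end{remark}

\subsection{With Gaussian Auxiliaries}
Consider the tuples that satisfy~\eqref{i1}--\eqref{i5} for some $k$, some input power, and some jointly Gaussian $(U_0,U_1,U_2,\bS,\bX)$. Let $\cG$ be the closure of the set of their convex combinations with average power at most $P$.

\begin{theorem}\label{thm:gaux}
Fix $P>0$ and $a\ne0$. Along~\eqref{regime},
\[
\limsup F(\cG)\le P\Big(\frac12+\frac2{|a|}+\frac4{a^2}\Big).
\]
Hence $F(\cG)/F(\cC)$ can be made arbitrarily close to $1/2$ by taking $P$ small, $|a|$ large, and then $N$ large.
\end{theorem}

The proof is in Appendix~B. A weaker separation, proved in Appendix~D, holds however close the noise variances are.

\begin{theorem}\label{thm:any}
For every $N>1$, there are $a$, $b$, and $P>0$ for which the channel~\eqref{gauss} has the following property. Every jointly Gaussian choice in~\eqref{i1}--\eqref{i5} with $k=1$ and $\E X^2\le P$ gives $R_3+NR_4\le P/2$, whereas $F(\cC)>P/2$.
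\end{theorem}

\section{Conclusion}
With non-causal CSIT, a scheme that is optimal without RMSI need not stay optimal after pre-coding. On a binary-input channel, RMSI can nearly double a weighted sum rate while the pre-coded scheme gains almost nothing. On the scalar Gaussian channel in the regime~\eqref{regime}, the interference is asymptotically free, but neither a fixed number of letters nor, at low power and strong interference, Gaussian signaling achieves this. Our counterexamples do not address the conjecture restricted to causal CSIT or to channels without state.

\section*{Appendix A}
We prove Proposition~\ref{prop} after recording two facts that are also used in Appendix~B.

Let $A\subseteq\{1,\ldots,k\}$ contain each index independently with probability $t$, independently of a discrete vector $\mathbf T$ and a variable $V$. Expanding by the chain rule and adding conditioning gives Shearer's inequality
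\begin{equation}\label{shearer}
H(\mathbf T_A\mid V,A)\ge t\sum_jH(T_j\mid T_1,\ldots,T_{j-1},V)=tH(\mathbf T\mid V).
\end{equation}

Next, in both families, every Markov chain $V\to(\bX,\bS)\to(\bY_1,\bY_2)$ satisfies
\begin{equation}\label{compare}
I(\bX;\bY_1\mid V,\bS)\le L\,I(\bX;\bY_2\mid V,\bS),\qquad
L\,I(\bX;\bY_2\mid\bS)\le\begin{cases}kC&\text{(binary)},\\ \E|\bX|^2/2&\text{(Gaussian)}.\end{cases}
\end{equation}
In the binary family, given $\bS$, receiver~2 sees each entry of $\bY_1$ with probability $\epsilon$. The claims follow from~\eqref{shearer} and $H(Y_{1,j}\mid S_j)\le C$. In the Gaussian family, the first claim holds because mutual information is concave in the signal-to-noise ratio~\cite{GSV} and vanishes at zero. The second follows from $\sC(x)\le x/2$.

\begin{IEEEproof}[Proof of Proposition~\ref{prop}]
Give the state to both receivers. Receiver~1 can then simulate the output of receiver~2. After decoding $(M_0,M_1,M_3)$, it can therefore decode $M_2$. The point-to-point converse gives the bound on $R_0+R_1+R_2+R_3$.

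For the binary family, let $k$ be the code length and $V=(M_0,M_2,M_3,M_4)$. Fano's inequality gives, up to $o(k)$,
\[
kR_1\le I(\bX;\bY_1\mid V,\bS),\qquad k(R_0+R_2+R_4)\le I(\bX;\bY_2\mid\bS)-I(\bX;\bY_2\mid V,\bS).
\]
Now~\eqref{compare} gives the first inequality of~\eqref{Obin}.

For the Gaussian family, also give $M_3$ to receiver~1. It can then decode $M_4$ by simulation, so its side information is redundant. What remains is a degraded Gaussian broadcast channel with messages $M_1$ and $(M_0,M_2,M_4)$, in which $(M_3,\bS)$ acts as common randomness. Its converse~\cite[Ch.~5]{EK} gives the first two inequalities of~\eqref{Ogauss}.
\end{IEEEproof}

\section*{Appendix B}
We prove the upper bounds of Theorems~\ref{thm:bin}--\ref{thm:gaux}. Let $(0,0,0,R_3,R_4)$ satisfy~\eqref{i1}--\eqref{i5}, and put $V=(U_0,U_2)$.

\begin{lemma}\label{lem:key}
In both families, $I(V;\bS)\le I(V;\bY_2)$ and
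\begin{equation}\label{key}
k(R_3+LR_4)\le I(V;\bY_1)+(L+1)I(\bX;\bY_2\mid\bS).
\end{equation}
\end{lemma}

\begin{IEEEproof}
By~\eqref{i2},
\begin{equation}\label{r4}
0\le kR_4\le J_2(V)\le I(V;\bY_2\mid\bS)=I(\bX;\bY_2\mid\bS)-I(\bX;\bY_2\mid V,\bS).
\end{equation}
This includes the first claim. The right side of~\eqref{i3} is the sum of three terms, which satisfy
\begin{align}
J_1(U_0)&\le I(V;\bY_1),\nonumber\\
J_1(U_1\mid U_0)-\Gamma&=I(U_1;\bY_1\mid U_0)-I(U_1;U_2,\bS\mid U_0)\le I(\bX;\bY_1\mid V,\bS),\label{p1}\\
J_2(U_2\mid U_0)&\le I(U_2;\bY_2\mid U_0,\bS)\le I(\bX;\bY_2\mid\bS).\label{p2}
\end{align}
Add these three bounds to $L$ times~\eqref{r4}, and use the first part of~\eqref{compare}.
\end{IEEEproof}

In each family, the first claim of the lemma forces $V$ to be almost independent of $\bS$. This limits $I(V;\bY_1)$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bin}]
The triple $(0,0,C)$ gives the lower bound. For the upper bound, let $A$ be the set of positions not erased at receiver~2. Since $\bS$ is i.i.d.,~\eqref{shearer} gives $I(V;\bS_A\mid A)\le(1-\delta)I(V;\bS)$. The entries of $\bY_1$ seen by receiver~2 add at most $\epsilon kC$. Thus
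\[
I(V;\bS)\le I(V;\bY_2)\le(1-\delta)I(V;\bS)+\epsilon kC,
\]
and so $I(V;\bS)\le\epsilon kC/\delta\le kp^2$.

Let $\tau_v$ be the total variation distance between the law of $\bS$ given $V=v$ and its unconditional law. Under the unconditional law, for any encoder, $\bY_1$ agrees with a uniform word unless some entry of $\bS$ is $*$. That event has probability at most $kp$. Hence the law of $\bY_1$ given $V=v$ is within $\tau_v+kp$ of uniform.

A law on $\{0,1\}^k$ within distance $\tau$ of uniform has $\chi^2$-divergence at most $2^{k+1}\tau^2$ from uniform. Relative entropy is at most $\chi^2$-divergence, and $\E\tau_V^2\le I(V;\bS)/2$ by Pinsker's inequality. Therefore
\[
I(V;\bY_1)\le2^{k+1}\E(\tau_V+kp)^2\le2^{k+2}\big(kp^2/2+k^2p^2\big)\le2^{k+3}k^2p^2.
\]
Substituting this and~\eqref{compare} into~\eqref{key} gives the upper bound. The limit follows from~\eqref{Fcap}.
\end{IEEEproof}

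For the Gaussian family, write $\bZ_2=\bZ'+\bZ''$ with independent parts of variance $N/2$ per letter. Let $\rho^2=b^2/(b^2+N/2)$. The entropy power inequality gives
\[
h\big(\rho\bS+\sqrt{1-\rho^2}\,\bG\mid V\big)\ge\rho^2h(\bS\mid V)+(1-\rho^2)h(\bG),
\]
which is equivalent to $I(V;b\bS+\bZ')\le\rho^2I(V;\bS)$. Hence
\[
I(V;\bS)\le I(V;\bY_2)\le I(V;b\bS+\bZ')+h(\bX+\bZ'')-h(\bZ'')\le\rho^2I(V;\bS)+\E|\bX|^2/N.
\]
Rearranging,
\begin{equation}\label{small}
I(V;\bS)\le\kappa\,\E|\bX|^2,\qquad\text{where }\kappa=\frac{2b^2+N}{N^2}\to0.
\end{equation}
We also use Talagrand's inequality~\cite{Tal}. It states that a law with relative entropy $D$ from the standard Gaussian can be coupled to it with mean-square distance at most $2D$.

\begin{IEEEproof}[Proof of the first inequality in Theorem~\ref{thm:gauss}]
Let $W$ be a finite-valued function of $V$. Apply Talagrand's inequality given each value of $W$. This yields a standard Gaussian $\tilde\bS$, independent of $W$, with
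\[
\E|\bS-\tilde\bS|^2\le2I(W;\bS)\le2\kappa kP.
\]
Put $\tilde\bX=\bX+a(\bS-\tilde\bS)$. Then $\bY_1=\tilde\bX+a\tilde\bS+\bZ_1$, and $\E|\tilde\bX|^2\le kP'$ with $P'=P(1+|a|\sqrt{2\kappa})^2$. So $I(W;\bY_1)\le kT_k(P')$. Taking the supremum over $W$ gives the same bound on $I(V;\bY_1)$. By~\eqref{key} and~\eqref{compare},
\[
F(\cR^{(k)})\le T_k(P')+(1+1/N)P/2.
\]
The function $T_k$ is finite, and concave by time sharing. It is therefore continuous at $P$. Since $P'\to P$, the claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gaux}]
Consider a jointly Gaussian choice on any number of letters and with any power. We may assume that it is centered. Put
\[
\mathbf M=\E[\bX+a\bS\mid V],\qquad\bX'=\bX-\mathbf M,\qquad m=(2+4a^2\kappa)\,\E|\bX|^2.
\]
Talagrand's inequality gives $\E|\E[\bS\mid V]|^2\le2I(V;\bS)$. With~\eqref{small}, this yields $\E|\mathbf M|^2\le m$ and $\E|\bX'|^2\le m$.

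The conditional covariance of $\bX+a\bS$ given $V$ is the covariance of $a\bS+\bX'$. Let $u_1,\ldots,u_k$ be its orthonormal eigenvectors, with eigenvalues $\lambda_j$. If $\lambda_j<a^2/4$, the triangle inequality gives $\E(u_j\cdot\bX')^2>a^2/4$. So there are at most $4m/a^2$ such indices.

The components $u_j\cdot\bY_1$ are independent given $V$. With $m_j=\E(u_j\cdot\mathbf M)^2$, we obtain
\[
I(V;\bY_1)\le\sum_j\sC\Big(\frac{m_j}{1+\lambda_j}\Big)\le\sum_{\lambda_j<a^2/4}\frac{\sqrt{m_j}}2+\sum_{\lambda_j\ge a^2/4}\frac{2m_j}{a^2}\le m\Big(\frac1{|a|}+\frac2{a^2}\Big).
\]
Here we used $\log(1+x)\le\min(x,\sqrt x)$ and the Cauchy--Schwarz inequality. By~\eqref{key} and~\eqref{compare},
\[
R_3+NR_4\le\frac{\E|\bX|^2}k\left[(2+4a^2\kappa)\Big(\frac1{|a|}+\frac2{a^2}\Big)+\frac{N+1}{2N}\right].
\]
The bracket depends on neither $k$ nor the power. So the bound extends to $\cG$, with $P$ in place of $\E|\bX|^2/k$. This proves the first claim.

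The second follows from~\eqref{Fcap}, since $\sC(P)/P\to1/2$ as $P\to0$. The ratio is never below $1/2$, because $\cG$ contains both single-user capacities.
\end{IEEEproof}

\section*{Appendix C}
We show that $T_k(P)<\sC(P)$ for every $k\ge1$, $P>0$, and $a\ne0$. This completes the proof of Theorem~\ref{thm:gauss}.

\begin{IEEEproof}
Call a law of $\bX$ given $\bS$ with finite power a \emph{strategy}. For each strategy, define two laws of $(\bX,\bS,\bY)$ with the same $(\bX,\bS)$-marginal. Under $\sP$, the conditional law of $\bY$ is $\cN(\bX+a\bS,I_k)$. Under $\sQ$, it is $\cN(a\bS,(1+P)I_k)$. The marginal $\sQ_{\bS\bY}$ is the same for all strategies, and
\[
D(\sP\|\sQ)=k\,\sC(P)+\frac{\E|\bX|^2-kP}{2(1+P)}.
\]
Define
\[
d=D(\sP\|\sQ)-D(\sP_\bY\|\sQ_\bY)=D\big(\sP\,\big\|\,\sP_\bY\sQ_{\bX\bS\mid\bY}\big)\ge0,
\]
and let $d_k$ be the infimum of $d$ over all strategies.

In the definition of $T_k(P)$, each value of $W$ specifies a strategy. The term $I(W;\bY)$ is at most the average of $D(\sP_\bY\|\sQ_\bY)$ over these strategies. Thus $T_k(P)\le\sC(P)-d_k/k$, and it suffices to show that $d_k>0$.

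Suppose that $d\to0$ along a sequence of strategies. By Pinsker's inequality,
\begin{equation}\label{tv}
\TV\big(\sP,\ \sP_\bY\sQ_{\bX\bS\mid\bY}\big)\to0.
\end{equation}
The kernel $\sQ_{\bS\mid\bY}$ multiplies $\bY$ by $a/(1+P+a^2)\ne0$ and adds fixed Gaussian noise. By~\eqref{tv}, the image of $\sP_\bY$ under this kernel converges to the standard Gaussian, which is the image of $\sQ_\bY$. Dividing by the characteristic function of the added noise shows that the characteristic function of $\sP_\bY$ converges pointwise to that of $\sQ_\bY$.

Dividing again, now by the characteristic function of $\cN(0,I_k)$, shows that $\bX+a\bS$ converges in distribution to $\cN(0,(P+a^2)I_k)$. The Gaussian density is bounded and continuous, so the density of $\sP_\bY$ converges pointwise to that of $\sQ_\bY$. Scheff\'e's lemma gives $\TV(\sP_\bY,\sQ_\bY)\to0$. With~\eqref{tv}, we get $\TV(\sP,\sQ)\to0$.

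Now consider the event that the first coordinate of $\bY-\bX-a\bS$ lies in $[-1,1]$. For a standard Gaussian $G$, it has probability $\Pr(|G|\le1)$ under $\sP$, and at most $\Pr(\sqrt{1+P}\,|G|\le1)$ under $\sQ$. The difference is a positive constant, which is a contradiction.
\end{IEEEproof}

\section*{Appendix D}
We prove Theorem~\ref{thm:any}. Rescale the channel as $Y_i=X+a_iS+Z_i$, with noise variances $N_1<N_2$ and $N_1+N_2=1$. The two claims become $N_1R_3+N_2R_4\le P/2$ for Gaussian choices, and $N_1R_3+N_2R_4>P/2$ for some achievable pair.

\begin{IEEEproof}
(\textit{Gaussian choices}) We show that the first claim holds for all small $P$ whenever $-2a_1a_2>1$. Take a centered Gaussian choice, and write
\[
X=\beta S+\gamma G+X',\qquad\gamma G=\E[X\mid U_0,S]-\E[X\mid S].
\]
Here $G$ is standard and independent of $S$, and $X'$ is independent of $(U_0,S)$ with some variance $B$. Thus $\beta^2+\gamma^2+B\le P$.

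Let $B_1=\Var(X\mid U_0,U_2,S)$. Add $N_1$ times~\eqref{i5} to $N_2-N_1$ times~\eqref{i2}. Using~\eqref{p1}, the first inequality of~\eqref{p2}, and $\sC(x)\le x/2$, we get
\[
N_1R_3+N_2R_4\le N_1J_1(U_0)+N_2J_2(U_0)+\frac{B_1}2+\frac{B-B_1}2.
\]
It suffices to show that $\sum_iN_iJ_i(U_0)\le\gamma^2/2$. If $\gamma=0$, then $J_i(U_0)\le I(U_0;Y_i\mid S)=0$.

If $\gamma\ne0$, then $G$ is linear in $(U_0,S)$. So $W=G+\alpha S$ is a function of $U_0$ for some $\alpha$. Since $J_i(U_0\mid W)\le I(U_0;Y_i\mid W,S)=0$, we have $J_i(U_0)\le J_i(W)$. Put $e_i=a_i+\beta$ and $m_i=\gamma^2+B+N_i$. Direct calculation gives $J_i(W)=-\frac12\log\Var(W\mid Y_i)=-\frac12\log(1-z_i)$, where
\[
m_iz_i=\gamma^2-\frac{(m_i\alpha-\gamma e_i)^2}{e_i^2+m_i}\le\gamma^2.
\]
In particular $1-z_i\ge N_i/m_i$, and so $2N_iJ_i(W)\le\max(m_iz_i,0)$. By the Cauchy--Schwarz inequality,
\[
\sum_{i=1}^2\frac{(m_i\alpha-\gamma e_i)^2}{e_i^2+m_i}\ge\frac{\gamma^2(m_1e_2-m_2e_1)^2}{m_2^2(e_1^2+m_1)+m_1^2(e_2^2+m_2)}.
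\]
The right side is at least $\gamma^2$ if $-2e_1e_2\ge m_1+m_2$. This holds for all admissible $(\beta,\gamma,B)$ once $P$ is small. Then $m_1z_1$, $m_2z_2$, and their sum are all at most $\gamma^2$, as required.

(\textit{A better choice}) Let $f,g$ be bounded functions with $\E f(S)=0$ and $\E g(S)^2=1$. Take $U_0=W\in\{-1,1\}$ with
\[
\Pr(W=w\mid S)=\tfrac12\big(1+w\sqrt Pf(S)\big),\qquad X=\sqrt P\,Wg(S).
\]
Then $W$ is uniform, and $I(W;S)=\frac P2\E f(S)^2+o(P)$ as $P\to0$.

Let $H_2(u)=(u^2-1)/\sqrt2$, $\varphi_i(y)=H_2(y/\sqrt{a_i^2+N_i})$, and $Y_i^0=a_iS+Z_i$. The Pinsker and Cauchy--Schwarz inequalities give
\[
2I(W;Y_i)\ge\E\big(\E[W\mid Y_i]\big)^2\ge\frac{(\E[W\varphi_i(Y_i)])^2}{\E\varphi_i(Y_i)^2}=P\Big(\E\big[f(S)\varphi_i(Y_i^0)+g(S)\varphi_i'(Y_i^0)\big]\Big)^2+o(P).
\]
Let $f(S)$ approach $\omega H_2(S)$ and $g(S)$ approach $S$ in mean square, for a constant $\omega$. The last expectation then approaches $\rho_i^2(\omega+\sqrt2/a_i)$, where $\rho_i^2=a_i^2/(a_i^2+N_i)$. So suitable $f,g$ give $\sum_iN_iJ_i(W)>P/2$ for all small $P$, provided that
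\[
\Psi:=\sum_{i=1}^2N_i\rho_i^4\Big(\omega+\frac{\sqrt2}{a_i}\Big)^2-\omega^2>1.
\]
Each $N_iJ_i(W)$ is at most $P/2$, so both are then positive. Hence $(R_3,R_4)=(J_1(W),J_2(W))$ is achievable.

Put $\Delta=N_1-N_2\in(-1,0)$ and $u=\sqrt{1-\Delta^2}=2\sqrt{N_1N_2}$. Choose
\[
a_1=\sqrt2N_1/u,\qquad a_2=-\sqrt2N_2/u,\qquad\omega=\Delta/(2u).
\]
Then $-2a_1a_2=1$, $\rho_1^2=1/(2-\Delta)$, and $\rho_2^2=1/(2+\Delta)$. Substitution gives
\[
\Psi=\frac{N_1(\omega+u/N_1)^2}{(2-\Delta)^2}+\frac{N_2(\omega-u/N_2)^2}{(2+\Delta)^2}-\omega^2=1+\frac{\Delta^2(1-3\Delta^2/4)}{(4-\Delta^2)^2}>1.
\]
Increasing $a_1$ slightly keeps $\Psi>1$ and makes $-2a_1a_2>1$. Both claims then hold for all small $P$.
\end{IEEEproof}

\end{document}
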